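# Exponential Lower Bounds and Sharp Reliability Requirements for a Stochastic Sequential Quadratic Programming Method with Robust Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the worst-case iteration complexity of the stochastic sequential quadratic programming method of Qiu and Kungurtsev is determined, for step sizes at most one and under a uniform extended Mangasarian–Fromovitz constraint qualification. With bounded gradient estimates, the expected number of iterations needed to bring the squared optimality residual below $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$, and not $O(1/\varepsilon)$ as previously stated. With identity Hessian approximations, the exponential lower bound holds on convex problems in two variables with bounded unbiased noise. It applies to every reliable averaging rule whose batch size is bounded in terms of the current step size and search direction. We also determine how fast the failure probability of the estimates must decay to restore the $O(1/\varepsilon)$ bound and almost sure convergence.

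## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^n}\ f(x)=\mathbf E[F(x,\xi)]\qquad\text{s.t.}\qquad h(x)=0,\quad c(x)\le 0, \tag{1}
$$
in which the smooth constraints can be evaluated exactly, while $f$ and $\nabla f$ are known only through random estimates. Adaptive methods ask for accurate estimates when the computed step is short and accept crude ones when it is long. But the step is itself computed from an estimate, so a bad gradient can lower the standard by which it is then tested. We determine what this costs.

Cartis and Scheinberg [9] showed that it costs only a constant factor if function values are exact: $O(1/\varepsilon)$ iterations give $\|\nabla f\|^2<\varepsilon$. Paquette and Scheinberg [13] obtained the same order for estimated function values. Their line search carries a second control variable between iterations, which limits the variance of these estimates. Scheinberg and Xie [16] instead impose absolute bounds on the function noise.

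For equality constraints, stochastic sequential quadratic programming (SQP) methods were developed by Berahas et al. [2] and Na et al. [12]. Complexity bounds appear in [3, 10, 11].

Qiu and Kungurtsev [15] handled inequalities by combining the subproblems of Burke and Han [7] with the line search of [13]. They omit the second control variable and bound the variance by the *estimated* reduction. They also increase the reliability of the gradient, along a forcing sequence, each time an estimate is unusually large. They state an $O(1/\varepsilon)$ bound [15, Theorem 3.27] and almost sure boundedness of the penalty parameter [15, Theorem 3.30].

Neither statement holds under the assumptions of [15], and we find the bounds that replace them. Our results use the parameter ranges and the uniform constraint qualification of Section 2. All examples use identity Hessian approximations.

(a) Suppose that the gradient estimates are bounded and that iteration $k$ is inaccurate with conditional probability at most $\pi_k=\pi_0(k+1)^{-s}$, where $0<\pi_0<1/2$. The worst-case expected complexity is
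$$
e^{\Theta(1/\varepsilon)}\quad(s=0),\qquad \Theta\big((\varepsilon\log(1/\varepsilon))^{-1/s}\big)\quad(0<s<1),\qquad \Theta(1/\varepsilon)\quad(s\ge1). \tag{2}
$$
The setting of [15] is $s=0$.

(b) Changing the sample size formulas cannot remove the exponential. It occurs on convex problems with bounded noise for every reliable averaging rule whose batch is bounded in terms of the current step size and direction (Definition 3.7). If the batch may also grow by a factor $\lambda_k$, then $\lambda_k=o(\log k)$ leaves the complexity superpolynomial. A factor of order $\log k$ suffices for $O(1/\varepsilon)$ under bounded noise.

(c) For nonincreasing $\pi_k<1/2$, almost sure convergence of the residual to zero is guaranteed if and only if $\sum_k\pi_k<\infty$. With unbounded gradient estimates, step factor $2$ and a small initial step size, no forcing sequence rules out a divergent penalty parameter and a limit that is not a Karush–Kuhn–Tucker (KKT) point.

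The closest negative result known to us is [20, Proposition 1]. It says that sampling at the current iterate until a test passes cannot guarantee a variance bound relative to the true gradient, if the procedure stops at every nonzero gradient and the noise laws are mutually absolutely continuous. That rules out one sufficient condition for fast convergence, whereas (b) bounds the running time itself. Safeguards against misleading small batches appear in [6], and deterministic inflation of sample sizes is used as a sufficient condition in [17]. We do not know of an earlier proof that a line search of this kind needs such a device.

Section 2 describes the iteration and its properties along a single realization. Section 3 contains the upper bounds and the three constructions, and Section 4 concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $(\cdot)_+$ for the positive part, and $f_k=f(x_k)$, and similarly for other functions. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend on the parameters of the method and the constants in the assumptions, but never on $\varepsilon\in(0,1)$ or on an iteration index.

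## 2 The Robust SQP Iteration

Define the linearized and the actual infeasibility by
$$
m(x,d)=\max\{\|h(x)+\nabla h(x)^Td\|_\infty,\ \|(c(x)+\nabla c(x)^Td)_+\|_\infty\},\qquad \phi(x)=m(x,0).
$$
The following is [15, Algorithm 2]. Its forcing mechanism affects only the estimates and is described in Section 3.1.

**Algorithm 1.** Choose $0<2\sigma_u<\beta_l<\beta_u$, positive $\kappa_u,\rho_0,\alpha_{\max}$, $\gamma>1$, $\theta\in(0,1)$ and $x_0$. Set $\alpha_0=\gamma^{-j_0}\alpha_{\max}$ for an integer $j_0\ge1$. For $k=0,1,\dots$:

1. Let $p_k$ minimize $m(x_k,p)$ subject to $\|p\|_\infty\le\min\{\sigma_u,\kappa_u\phi_k\}$, and set $y_k=m(x_k,p_k)$. Choose $H_k$ and $\beta_k\in[\beta_l,\beta_u]$.
2. Obtain a gradient estimate $g_k$. Let $d_k$ and $Q_k$ be the solution and the value of
$$
\min_d\ g_k^Td+\tfrac12d^TH_kd\qquad\text{s.t.}\qquad m(x_k,d)\le y_k,\quad\|d\|_\infty\le\beta_k. \tag{3}
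$$
3. If $Q_k\le\rho_k(\phi_k-y_k)$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{Q_k/(\phi_k-y_k),2\rho_k\}$. In both cases
$$\Delta_k:=-g_k^Td_k+\rho_{k+1}(\phi_k-y_k)\ge\tfrac12d_k^TH_kd_k.$$
4. Obtain estimates $f_k^0$ of $f(x_k)$ and $f_k^s$ of $f(x_k+\alpha_kd_k)$. The iteration is *successful* if
$$
f_k^0-f_k^s+\rho_{k+1}\big(\phi_k-\phi(x_k+\alpha_kd_k)\big)\ge\theta\alpha_k\Delta_k. \tag{4}
$$
In that case set $x_{k+1}=x_k+\alpha_kd_k$ and $\alpha_{k+1}=\min\{\gamma\alpha_k,\alpha_{\max}\}$. Otherwise set $x_{k+1}=x_k$ and $\alpha_{k+1}=\alpha_k/\gamma$.

We assume throughout that $\alpha_{\max}\le1$. To fix the scale of the examples, we also take $\beta_l\ge4$ and $\sigma_u,\kappa_u\ge1$.

**Assumption 2.1.** There are constants $M\ge1$ and $\eta>0$, and a convex set $\Omega$ containing all iterates and trial points, with the following properties.

- (A1) On $\Omega$, the quantities $|f|,\phi,\|\nabla f\|,\|\nabla h_i\|,\|\nabla c_i\|$ are at most $M$, and these gradients are $M$-Lipschitz.
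- (A2) $2\eta I\preceq H_k\preceq MI$.
- (A3) For every iterate $x$ and every $w$ with $\|w\|_\infty\le1$, there is a $v$ with $\|v\|\le M$ such that $\nabla h(x)^Tv=w$, and $\nabla c_i(x)^Tv\le-1$ whenever $c_i(x)\ge-1/M$.

Condition (A3) is a uniform version of the extended Mangasarian–Fromovitz constraint qualification (eMFCQ) of [15]. It holds for large $M$ on any compact set of points satisfying eMFCQ. Indeed, near each such point one adds a large multiple of the eMFCQ direction, projected onto $\ker\nabla h^T$, to the least-norm solution of $\nabla h^Tv=w$. A finite cover then gives $M$.

As a measure of optimality we use
$$
\bar\chi(x)=\max\{-\nabla f(x)^Tt:\ \nabla h(x)^Tt=0,\ \nabla c(x)^Tt\le(-c(x))_+,\ \|t\|_\infty\le\beta_l/2\}.
$$
By Farkas' lemma, $x$ is a KKT point exactly when $\phi(x)=\bar\chi(x)=0$. The measure $\chi$ of [15] has $0$ in place of $(-c(x))_+$. Thus $\chi\le\bar\chi$, and $\chi$ can vanish at other points too, as in $\min\{-x:x\le1\}$. Put
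$$
T_\varepsilon=\inf\{k:\phi_k^2+\chi_k^2<\varepsilon\},\qquad \bar T_\varepsilon=\inf\{k:\phi_k^2+\bar\chi_k^2<\varepsilon\}\ge T_\varepsilon .
$$
We prove lower bounds for $T_\varepsilon$ and upper bounds for $\bar T_\varepsilon$, so every bound holds for both.

Fix $\varepsilon_g>0$ and $0<\varepsilon_f\le\frac\eta4\min\{\theta,1-\theta\}$. Iteration $k$ is *accurate* if both of the following events occur:
$$
\begin{aligned}
I_k&=\{\|g_k-\nabla f_k\|\le\varepsilon_g\alpha_k\|d_k\|\},\\
J_k&=\{\max(|f_k^0-f_k|,\ |f_k^s-f(x_k+\alpha_kd_k)|)\le\varepsilon_f\alpha_k\|d_k\|^2\}.
\end{aligned}
$$
The next lemma gives uniform versions of estimates in [7, 15].

**Lemma 2.2.** *Consider a realization that satisfies Assumption 2.1 and $\|g_k\|\le M_g$ for all $k$. There are constants $C$ and $\alpha_*=\gamma^{-j_*}\alpha_{\max}\le\alpha_0$, with $j_*$ an integer, such that:*

*(i) $\rho_k\le C$ for all $k$.*

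*(ii) On $I_k$ we have $\phi_k+\bar\chi_k\le C\|d_k\|$.*

*(iii) An accurate iteration with $\alpha_k\le\alpha_*$ is successful.*

*(iv) The quantity $U_k=(f_k+M)/\rho_k+\phi_k\in[0,C]$ does not increase in an accurate iteration. It decreases by at least $\alpha_k\|d_k\|^2/C$ if the iteration is also successful.*

*Proof.* Let $\tau=M^{-4}$. If $\phi_k>0$, take $v$ from (A3) with $w=-h_k/\phi_k$. Then $p=\tau\phi_kv$ is admissible in Step 1, and $m(x_k,p)\le(1-\tau)\phi_k$. Hence, in all cases,
$$\phi_k-y_k\ge\tau\phi_k. \tag{5}$$
Since $p_k$ is feasible for (3), we have $Q_k\le C\phi_k$. By (5), every increase of the penalty parameter leaves $\rho_{k+1}\le2C/\tau$. This proves (i).

For (ii), inequality (5) gives $\tau\phi_k\le m(x_k,0)-m(x_k,d_k)\le M\|d_k\|$. As $\bar\chi$ is bounded, we may therefore assume that $\phi_k$ is below a small constant. Let $t$ attain $\bar\chi_k$, take $v$ from (A3) with $w=0$, and put
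$$d'=p_k+t/2+M\|p_k\|v.$$
We check that $d'$ is feasible for (3).

- The linearized equalities, and the inequalities with $c_i\ge0$, are violated no more at $d'$ than at $p_k$.
- If $-1/M\le c_i<0$, then $c_i+\nabla c_i^Td'\le c_i/2<0$.
- If $c_i<-1/M$, then $c_i+\nabla c_i^Td'\le c_i/2+C\phi_k\le0$.
- Finally, $\|d'\|_\infty\le\beta_l/4+C\phi_k\le\beta_l$.

Therefore $(g_k+H_kd_k)^T(d'-d_k)\ge0$, which gives $-g_k^Tt\le C(\phi_k+\|d_k\|)$. On $I_k$, replacing $g_k$ by $\nabla f_k$ adds at most $C\|d_k\|$.

For (iii), convexity of $m(x_k,\cdot)$ and $\alpha_k\le1$ give
$$\phi(x_k+\alpha_kd_k)\le\phi_k-\alpha_k(\phi_k-y_k)+\tfrac M2\alpha_k^2\|d_k\|^2 .$$
In an accurate iteration, the left side of (4) is thus at least $\alpha_k\Delta_k-(C\alpha_k+2\varepsilon_f)\alpha_k\|d_k\|^2$. Now use $\Delta_k\ge\eta\|d_k\|^2$ and $2\varepsilon_f\le(1-\theta)\eta/2$.

For (iv), increasing $\rho_k$ does not increase $U_k$. In an accurate successful iteration, $f+\rho_{k+1}\phi$ decreases by at least
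$$\theta\alpha_k\Delta_k-2\varepsilon_f\alpha_k\|d_k\|^2\ge\theta\eta\alpha_k\|d_k\|^2/2.$$
Divide by $\rho_{k+1}$ and use (i). ∎

**Lemma 2.3.** *In the setting of Lemma 2.2, let $\alpha_k\ge\alpha_*$ and let iterations $k,\dots,k+W-1$ be accurate. Then their step sizes are at least $\alpha_*$, and at least $(W-j_*)/2$ of them are successful. If $W\ge C/\varepsilon$, one of them has $\phi^2+\bar\chi^2<\varepsilon$.*

*Proof.* By Lemma 2.2(iii), the step size cannot drop below $\alpha_*$. Since it is at most $\alpha_{\max}$, failures outnumber successes by at most $j_*$. By parts (ii) and (iv), a success at a point with $\phi^2+\bar\chi^2\ge\varepsilon$ lowers $U$ by at least $\kappa\varepsilon$. This can happen at most $C/\varepsilon$ times. ∎

## 3 Stochastic setting

### 3.1 Random gradient and function estimates

Let $\mathcal F_k$ contain all the randomness of the iterations before $k$. The method of [15] maintains a threshold $\zeta_k$ and a probability $p_k^g$. We take $\zeta_0\ge4$.

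When $\|g_k\|>\zeta_k$ occurs for the $j$th time, the method sets $\zeta_{k+1}=\max\{\zeta_k+\zeta_c,\|g_k\|\}$ and $p^g_{k+1}=a_j$. Otherwise both are unchanged. Here $\zeta_c>0$, and the *forcing sequence* $a_j\in[p_0^g,1)$ is increasing with $\sum_j(1-a_j)<\infty$.

For given $p_0^g,p_f\in(0,1)$ and $\kappa_f>0$, the conditions of [15, Assumption 3.3] are as follows.

**Assumption 3.1.** We have $\Pr(I_k\mid\mathcal F_k)\ge p_k^g$ and $\Pr(J_k\mid\mathcal F_k,g_k)\ge p_f$. Given $\mathcal F_k$ and $g_k$, each of $f_k^0$ and $f_k^s$ has mean square error at most $\kappa_f^2\alpha_k^2\Delta_k^2$.

To let the reliability depend on time, we also use the following condition.

**Assumption 3.2.** There is a deterministic nonincreasing sequence $\{\pi_k\}$ with $\pi_0<1/2$ such that $\Pr(I_k\cap J_k\mid\mathcal F_k)\ge1-\pi_k$.

If $p_0^gp_f>1/2$, Assumption 3.1 implies Assumption 3.2 with $\pi_k\equiv1-p_0^gp_f$.

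### 3.2 A preliminary result

Both the upper and the lower bounds need many iterations with $\alpha_k\ge\alpha_*$. The random walk argument in the next proof follows [5, 9].

**Lemma 3.3.** *Let Assumptions 2.1 and 3.2 hold and $\|g_k\|\le M_g$. Fix integers $k\ge0$ and $N,b\ge1$, and $q\in(0,1]$. For $k\le j<k+N$, let $E_j\in\mathcal F_{j+b}$ satisfy $\Pr(E_j\mid\mathcal F_j)\ge q$ on $\{\alpha_j\ge\alpha_*\}$.*

*Then, with probability at least $1-Ce^{-\kappa qN/b}$, there are at least $\kappa qN/b$ indices $j\in[k,k+N)$, spaced at least $b$ apart, for which $\alpha_j\ge\alpha_*$ and $E_j$ occurs. The constants depend only on $\pi_0$.*

*Proof.* Let $\nu=1/2-\pi_0$. By enlarging $C$, we may assume $N\ge2/\nu$. Put $D_j=(\log_\gamma(\alpha_*/\alpha_j))_+$. Let $X_j=1$ if iteration $j$ is accurate and $X_j=-1$ otherwise. Then $D_0=0$, and Lemma 2.2(iii) gives
$$D_{j+1}\le D_j-X_j+\mathbf 1_{\{D_j=0\}}.$$
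Sum this from the last index $i\le k$ with $D_i=0$. The number $Z$ of indices $j\in[k,k+N)$ with $\alpha_j\ge\alpha_*$ then satisfies $Z\ge\sum_{j=i}^{k+N-1}X_j-1$.

We have $\mathbf E[X_j\mid\mathcal F_j]\ge2\nu$. By the Azuma–Hoeffding inequality, a fixed sum of $r$ consecutive $X_j$ is below $\nu r$ with probability at most $e^{-\nu^2r/2}$. A union bound over $i$ gives $Z\ge\nu N/2$, except with probability $Ce^{-\nu^2N/2}$.

Let $S_1$ be the first $j\ge k$ with $\alpha_j\ge\alpha_*$, and let $S_{r+1}$ be the first such $j\ge S_r+b$. Put $R=\lceil\nu N/(2b)\rceil$. If $Z\ge\nu N/2$, then $S_R<k+N$.

Let $Y_r$ be the indicator of the event that $S_r\ge k+N$ or $E_{S_r}$ occurs. Each $Y_r$ equals $1$ with probability at least $q$, given its predecessors. Chernoff's bound gives $\sum_{r\le R}Y_r\ge qR/2$, except with probability $e^{-qR/8}$. The two estimates together prove the lemma. ∎

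### 3.3 Convergence and upper bounds

**Theorem 3.4.** *Let Assumptions 2.1 and 3.2 hold.*

*(i) If $\|g_k\|\le M_g$ for a constant $M_g$, then $\liminf_k(\phi_k+\bar\chi_k)=0$ almost surely, and*
$$\mathbf E[\bar T_\varepsilon]\le K+\frac C\varepsilon\exp\Big(\frac{C\pi_K}\varepsilon\Big)\qquad\text{for every integer }K\ge0. \tag{6}$$

*(ii) If $\sum_k\pi_k<\infty$, then almost surely $\{\rho_k\}$ is bounded and $\phi_k+\bar\chi_k\to0$. No bound on $g_k$ is needed here.*

*Proof.* (i) Take $W=\lceil C/\varepsilon\rceil$ from Lemma 2.3. Let $E_j$ be the event that iterations $j,\dots,j+W-1$ are accurate. For $j\ge K$, its conditional probability is at least $(1-\pi_K)^W\ge q:=e^{-2\pi_KW}$.

By Lemmas 2.3 and 3.3, some index in $[K,K+N+W)$ has $\phi^2+\bar\chi^2<\varepsilon$, except with probability $Ce^{-\kappa qN/W}$. Summing over $N$ gives (6). Letting $N\to\infty$ for each $K$ and $\varepsilon$ gives the lower limit.

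(ii) By the Borel–Cantelli lemma, almost surely only finitely many iterations are inaccurate. Accurate gradient estimates are uniformly bounded, so Lemma 2.2 applies to almost every realization, with its own $M_g$. Hence $\rho_k$ is bounded, $\alpha_k\ge\alpha_*$ eventually, and there are infinitely many successes.

By parts (ii) and (iv) of that lemma, $\phi_k+\bar\chi_k\to0$ along the successful iterations. Every other iterate coincides with the iterate of the next successful iteration. ∎

### 3.4 A matching lower bound

The proof of (6) simply waits for about $1/\varepsilon$ accurate iterations in a row. We now show that this wait can be necessary.

As in [8], we prescribe values and gradients along a slow trajectory and interpolate. As in Whitney's example [19], the trajectory is folded into a fractal arc. It then fits in a ball so small that one false step can undo all progress. We use two classical results.

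*Assouad's theorem* [1], applied to $\mathbb Z$, gives $A\ge1$ and a map $\Gamma$ from $\mathbb Z$ to a finite-dimensional Euclidean space such that
$$A^{-1}|i-j|^{1/2}\le\|\Gamma(i)-\Gamma(j)\|\le|i-j|^{1/2}.$$

*Whitney's extension theorem* [18, Chapter VI, Theorem 4] concerns numbers $f_x$ and vectors $G_x$ given on a closed subset of $\mathbb R^n$. Suppose that they are bounded by $L$ and satisfy
$$\|G_x-G_y\|\le L\|x-y\|,\qquad |f_y-f_x-G_x^T(y-x)|\le L\|x-y\|^2.$$
Then they are the values and gradients of a function $f$ on $\mathbb R^n$ for which $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are at most $C(n)L$.

**Theorem 3.5.** *There are an absolute dimension $n_0$ and constants $M,\kappa>0$ with the following property. Let $\varepsilon$ be sufficiently small, and let $\{\pi_k\}$ be nonincreasing with $\pi_0<1/2$. There are an unconstrained problem in $\mathbb R^{n_0}$ and estimates with $\|g_k\|\le1$ that satisfy Assumptions 2.1, 3.1 and 3.2, with $H_k=I$ and $\Omega$ the unit ball, such that*
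$$T_\varepsilon\ge\kappa/\varepsilon\qquad\text{and}\qquad\Pr(T_\varepsilon\le K)\le K\exp(-\kappa\pi_K/\varepsilon)\quad\text{for all }K\ge1. \tag{7}$$
*If $\sum_k\pi_k=\infty$, then also $\limsup_k\chi_k>0$ almost surely.*

*Proof.* *The points.* Let $P$ be a large integer. For $j\in\mathbb Z$, let $V(j)$ be the pair formed by $\Gamma(j)$ and vertex number $j\bmod P$ of a regular $P$-gon inscribed in the unit circle. Extend $V$ affinely between consecutive integers, and let $\mathcal S=\mathbb Z\cup(\mathbb Z+1/\gamma)$. We claim that, for some $A_1$,
$$A_1^{-1}|s-r|\le\|V(s)-V(r)\|^2\le A_1|s-r|\qquad(s,r\in\mathcal S).$$

Distinct elements of $\mathcal S$ are uniformly separated, and the first component of $V(s)$ is within $1$ of $\Gamma(\lfloor s\rfloor)$. So the upper bound follows from $\|V(s)-V(r)\|\le(|s-r|+1)^{1/2}+4$. For $|s-r|\ge P$, the lower bound follows from $\|V(s)-V(r)\|\ge A^{-1}(|s-r|-1)^{1/2}-2$. For $0<|s-r|<P$, the polygon components are distinct members of a fixed finite set. This proves the claim.

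For an integer $N$ and $s\in\mathcal S\cap[0,N]$, put $u_s=\alpha_0(V(s)-V(0))/\sqrt{A_1N}$. Then
$$\frac{\alpha_0^2|s-r|}{A_1^2N}\le\|u_s-u_r\|^2\le\frac{\alpha_0^2|s-r|}N. \tag{8}$$

*The function.* Let $s^+=\lfloor s\rfloor+1$ and $\hat\alpha_s=\min\{\gamma^{\lfloor s\rfloor}\alpha_0,\alpha_{\max}\}$. Prescribe
$$f(u_s)=-s/N,\qquad G_s=(u_s-u_{s^+})/\hat\alpha_s\ \ (s<N),\qquad G_N=0.$$
By (8), $\kappa_1N^{-1/2}\le\|G_s\|\le N^{-1/2}$ for $s<N$, with a constant $\kappa_1>0$. For $s\ne r$ we also have
$$\|G_s\|\le C\|u_s-u_r\|,\qquad |f(u_s)-f(u_r)|\le C\|u_s-u_r\|^2.$$
Whitney's theorem gives an extension with $\nabla f(u_s)=G_s$ that satisfies (A1), with $M$ independent of $N$.

Take $N=\lfloor\kappa_1^2/\varepsilon\rfloor$ and $x_0=u_0$. Since $\chi=\frac{\beta_l}2\|\nabla f\|_1$, we have $\chi(u_s)^2\ge\varepsilon$ for $s<N$. By (8) again,
$$f(u_s)-f(u_{s^+})\ge\hat\alpha_s\|G_s\|^2. \tag{9}$$
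Thus an exact iteration at $u_s$ with step size $\hat\alpha_s$ succeeds and moves to $u_{s^+}$.

*The estimates.* Call iteration $k$ *exposed* if $\alpha_k=\alpha_{\max}$ and $x_k=u_j$ for an integer $j>j_0$. In an exposed iteration, with probability $(1-p_0^g)\pi_k$, return the false gradient
$$g_k=(u_j-u_{j_0})/\alpha_{\max}.$$
Its trial point is $u_{j_0}$. Given this gradient, with probability $\omega$, return the false value $f_k^s=f(u_j)-\theta\alpha_k\Delta_k$. All other estimates are exact.

Here $\alpha_k\Delta_k=\|u_j-u_{j_0}\|^2/\alpha_{\max}$. By (8), the error of the false value is at most $A_2\alpha_k\Delta_k$, where $A_2=1+A_1^2/\alpha_0^2$. Take $\omega=\min\{1-p_f,\kappa_f^2/A_2^2\}$. Since $\|g_k\|\le1<\zeta_0$, we have $p_k^g\equiv p_0^g$. Hence Assumptions 3.1 and 3.2 hold.

*The dynamics.* An exposed iteration at $u_j$ with $j<N$ has three possible outcomes.

- With an exact gradient, the method moves to $u_{j+1}$.
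- With a false gradient and a false value, it is *reset* to $u_{j_0}$ and keeps the step size $\alpha_{\max}$.
- With a false gradient and exact values, the step is rejected. The next iteration has step size $\alpha_{\max}/\gamma$ and moves to $u_{j+1/\gamma}$, by (9) divided by $\gamma$. The one after it moves to $u_{j+1}$.

Therefore $T_\varepsilon$ is the time of the first visit to $u_N$, and $T_\varepsilon\ge N$. Every arrival at an integer index $j>j_0$ is exposed.

Suppose $T_\varepsilon\le K$, and let $i<K$ be the last earlier time at $u_{j_0}$. The next $N-j_0-1$ exposed iterations take place before time $K$, and none of them is a reset. For fixed $i$, this has probability at most $(1-\omega(1-p_0^g)\pi_K)^{N-j_0-1}$. Summing over $i$ proves (7).

After time $j_0$, one of any three consecutive iterations is exposed. This is also true at $u_N$, where an exact iteration is a successful zero step. If $\sum_k\pi_k=\infty$, monotonicity shows that the conditional probabilities of a reset have infinite sum. The conditional Borel–Cantelli lemma then gives infinitely many resets. ∎

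**Corollary 3.6.** *Let $\pi_k=\pi_0(k+1)^{-s}$ with $0<\pi_0<1/2$ and $s\ge0$. Fix $n\ge n_0$, $\eta\le1/2$ and sufficiently large $M,M_g$. Over all problems and estimates satisfying Assumptions 2.1, 3.1, 3.2 and $\|g_k\|\le M_g$, the suprema of $\mathbf E[T_\varepsilon]$ and $\mathbf E[\bar T_\varepsilon]$ have the orders (2) as $\varepsilon\to0$.*

*Proof.* For $s=0$, use $K=0$ in (6) and $K=\lfloor e^{\kappa\pi_0/\varepsilon}/2\rfloor$ in (7). For $s\ge1$, use $K=\lceil1/\varepsilon\rceil$ in (6) and the first bound in (7).

For $0<s<1$, take $K=\lceil(L/(\varepsilon\log(1/\varepsilon)))^{1/s}\rceil$, so that $\pi_K/\varepsilon\sim(\pi_0/L)\log(1/\varepsilon)$. If the constant $L$ is large, the second term of (6) is $o(K)$. If $L$ is small, the probability in (7) tends to zero. ∎

The conflict with [15] comes from the proof of its Theorem 3.25. There the indicator of success is taken out of a conditional expectation, although it depends on the estimates being averaged. The loss from accepting a false gradient is thereby offset by a gain that this gradient never produces.

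### 3.5 Lower bounds for sampling rules

The estimates in Theorem 3.5 were chosen by an adversary. We now let the user choose them, by averaging unbiased samples.

Fix $M\ge6$. Consider the problems that satisfy Assumption 2.1 and have *bounded noise*, meaning that $|F-f|\le M$ and $\|\nabla F-\nabla f\|\le M$ on $\Omega$.

**Definition 3.7.** In iteration $k$, a *sampling rule* reads a fresh i.i.d. stream $\xi_{k,1},\xi_{k,2},\dots$ in order. It returns as $g_k$, $f_k^0$ and $f_k^s$ convex combinations of the corresponding sampled gradients and values. Its weights and stopping decisions may depend on everything it has seen. The following two properties are understood uniformly over the problems considered.

- The rule is *reliable* if, at every non-KKT iterate, it stops almost surely and $\Pr(I_k\cap J_k\mid\mathcal F_k)\ge1-\pi$, for a fixed $\pi<1/2$.
- Let $\lambda_k\ge1$ be nondecreasing. The rule has *overhead* $\lambda_k$ if, for some finite function $B$, it reads at most $B(\alpha_k)\lambda_k$ samples whenever the stream is constant and the resulting direction satisfies $\|d_k\|\ge1$.

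The second property restricts the rule only when all samples agree and indicate a long step. Suppose a rule starts each iteration from a fixed batch and enlarges it until it reaches a size that depends on $\alpha_k$, $\|d_k\|$ and $\Delta_k$ and is nonincreasing in the last two. Then it has overhead $1$. This covers the formulas in [15, Section 3.2], with any constants or exponents, when their loop is restarted in each iteration.

**Lemma 3.8.** *For every $\pi\in(0,1/2)$ and every $\{\lambda_k\}$, there is a reliable rule with overhead $\lambda_k$ that satisfies Assumption 3.2 with $\pi_k=\pi e^{-\lambda_k}$ until a KKT point is reached. If $\pi$ is small enough, it also satisfies Assumption 3.1 until then.*

*Proof.* By [14, Theorem 3.5], the mean of $N$ independent centered vectors of norm at most $M$ has norm above $r$ with probability at most $2e^{-Nr^2/(2M^2)}$.

For $j=1,2,\dots$, average the first $2^j$ sampled gradients and solve (3). Stop when the solution $d$ satisfies
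$$M\big(2^{1-j}\log(8j^2/\pi_k)\big)^{1/2}\le\varepsilon_g\alpha_k\|d\|.$$
Then $I_k$ fails with probability at most $\sum_j\pi_k/(4j^2)\le\pi_k/2$. The solution of (3) is continuous in $g_k$, so the loop stops almost surely unless the exact direction is zero. In that case $x_k$ is a KKT point, by Lemma 2.2(ii).

Next, average
$$\Big\lceil 2M^2\log(8/\pi_k)\big/\big(\min\{\varepsilon_f,\kappa_f\eta\}\alpha_k\|d_k\|^2\big)^2\Big\rceil$$
fresh values at each of the two points. Then $J_k$ fails with probability at most $\pi_k/2$, and the mean square errors are at most $\kappa_f^2\alpha_k^2\Delta_k^2$. On a constant stream with $\|d_k\|\ge1$, all these counts are $O(\lambda_k)$ for fixed $\alpha_k$.

Finally, $\|g_k\|\le2M$, so the threshold $\zeta_k$ is raised at most $2M/\zeta_c+1$ times. Thus $p_k^g$ stays below a constant less than $1$, and Assumption 3.1 holds for small $\pi$. ∎

For the lower bound, write $x=(u,z)$, let $\ell\ge1$, and put $\Lambda(z)=2-z/\ell$. Consider
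$$
F(u,z,\xi)=\frac{u^2}{2\Lambda(z)}+\psi(z)-\xi u,\qquad c(u,z)=-z\le0,\qquad x_0=(0,0), \tag{10}
$$
where $\xi=\pm1$ with equal probabilities, and take $H_k=I$. On $[0,\ell]$, the function $\psi$ is to satisfy $0\le\psi\le1$ and $0\le\psi''\le1/2$, with $\psi'(\ell)=0$ and $-1\le\psi'<0$ on $[0,\ell)$.

Both sample functions are convex on $\Omega=[-2,2]\times[0,\ell]$. They and $f$ satisfy (A1) there with $M=6$, and (A3) holds with $v=(0,1)$. Values away from $\Omega$ play no role.

For any sampling rule and $x_k\in\Omega$, we have $\|g_k\|<4$ and
$$
d_k=\Big(\bar\xi_k-\frac{u_k}{\Lambda(z_k)},\ \ \max\Big\{-\psi'(z_k)-\frac{u_k^2}{2\ell\Lambda(z_k)^2},\,-z_k\Big\}\Big) \tag{11}
$$
with $|\bar\xi_k|\le1$. The map $z\mapsto z-\psi'(z)$ is strictly increasing and fixes $\ell$. It follows that all trial points stay in $\Omega$ and have $z<\ell$. In particular, $\phi_k=0$ and $\rho_k=\rho_0$.

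Since $u^2/(2\ell\Lambda^2)\le|u|/\Lambda$ on $\Omega$,
$$\chi(u,z)=\tfrac{\beta_l}2\big(|\partial_uf|+(-\partial_zf)_+\big)\ge2|\psi'(z)|. \tag{12}$$
So no iterate is a KKT point.

The solution is $(0,\ell)$, but by (11) every fluctuation of $u$ pushes $z$ away from $\ell$. Such a drift toward flat regions is known for stochastic gradient descent with a constant step; see, for example, [4]. The next lemma shows that no reliable rule with small overhead can suppress it.

**Lemma 3.9.** *Fix a reliable rule with overhead $\lambda_k$. There are positive constants $C_0,\kappa_0,C,\kappa$, independent of $\ell$ and $\psi$, with the following property. Let $K\ge1$ and $1/4\le z'<z''<\ell$. Put $q=e^{-C_0\lambda_K}$ and $\delta=-\psi'(z')$. If $\delta\ell\le\kappa_0q$, then on problem (10)*
$$\Pr\Big(\max_{k\le K}z_k>z''\Big)\le CK\exp\big(-\kappa q(z''-z')/\delta\big).$$

*Proof.* Let $n_k=\lceil\lambda_k\max_{\alpha\ge\alpha_*}B(\alpha)\rceil$, where the maximum is over finitely many step sizes. Put $\xi^*=-1$ if $u_k\ge0$, and $\xi^*=1$ otherwise. Call iteration $k$ *misled* if its first $n_k$ samples all equal $\xi^*$. This has conditional probability $2^{-n_k}$.

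On the constant stream $\xi^*$, the first component of (11) has absolute value at least $1$. If $\alpha_k\ge\alpha_*$, the rule therefore stops within $n_k$ samples on that stream, and it acts identically in a misled iteration. A misled iteration with $\alpha_k\ge\alpha_*$ is thus an exact iteration for the objective $F(\cdot,\xi^*)$. By Lemma 2.2(iii), it succeeds if $\alpha_k=\alpha_*$.

Let $b=j_*+4$, and let $E_j$ be the event that iterations $j,\dots,j+b-1$ are misled. For $j+b\le K$, its conditional probability is at least $2^{-bn_K}$, which is at least $q$ if $C_0$ is large.

Suppose that $\alpha_j\ge\alpha_*$ and $E_j$ occurs. As in Lemma 2.3, the step sizes in this block are at least $\alpha_*$, and at least two iterations succeed. The first success moves $u$ by at least $\alpha_*$. Hence the block contains a successful iteration $k$ with
$$\alpha_k\ge\alpha_*\qquad\text{and}\qquad|u_k|\ge\alpha_*/2. \tag{13}$$

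Formula (11) gives three bounds.

- If $z_k<z'$, then $z_{k+1}\le z'+\delta$.
- If $z_k\ge z'$, then $z_{k+1}\le z_k+\delta$.
- If $z_k\ge z'$ and iteration $k$ is a success satisfying (13), then $z_{k+1}\le z_k+\delta-\alpha_*^3/(32\ell)$.

Put $N=\lfloor(z''-z')/\delta\rfloor-b-1$. We may assume $N\ge b+1$, since otherwise the claim is trivial for large $C$. Then $N\ge(z''-z')/(3\delta)$.

Suppose that $z_T>z''$ for some $T\le K$. Let $i\ge1$ be the smallest index such that $z_j\ge z'$ for all $i\le j\le T$. The first two bounds give $z_i\le z'+\delta$ and $i+N+b\le T$. If $R$ disjoint blocks of the above kind start in $[i,i+N)$, then
$$z'\le z_{i+N+b}\le z'+(N+b+1)\delta-R\,\frac{\alpha_*^3}{32\ell}.$$
Hence $R\le64N\delta\ell/\alpha_*^3\le64\kappa_0qN/\alpha_*^3$.

For small $\kappa_0$, this is fewer blocks than Lemma 3.3 provides. For each fixed $i$ with $i+N+b\le K$, such a shortage has probability at most $Ce^{-\kappa qN/b}$. Summing over $i$ completes the proof. ∎

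**Theorem 3.10.** *Let Algorithm 1 use $H_k=I$ and any reliable sampling rule with overhead $\lambda_k$.*

*(i) For every $\varepsilon$ and $K\ge1$, there is a convex problem of the form (10) on which*
$$\Pr(T_\varepsilon\le K)\le CK\exp\big(-\kappa e^{-C\lambda_K}/\varepsilon\big).$$

*(ii) On the single problem (10) with $\ell=1$ and $\psi(z)=(1-z)^4/24$, for all small $\varepsilon$ and all $K\ge1$,*
$$\Pr(T_\varepsilon\le K)\le CK\exp\big(-\kappa e^{-C\lambda_K}\varepsilon^{-1/3}\big).$$
*If $\lambda_k=o(\log k)$, then on this problem $\Pr(T_\varepsilon\le\varepsilon^{-L})\to0$ as $\varepsilon\to0$ for every $L>0$, and $\limsup_k\chi_k>0$ almost surely.*

*Proof.* Let $q=e^{-C_0\lambda_K}$, and assume $\kappa_0\le1/2$.

(i) Put $\mu=\kappa_0q$ and $\ell=\mu/\sqrt\varepsilon$. If $\ell<1$, then $q^2/\varepsilon$ is bounded and the claim is trivial. Otherwise take
$$\psi(z)=\tfrac\mu2(1-z/\ell)^2,\qquad z'=\ell/4,\qquad z''=\ell/2.$$
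Then $\delta\ell=3\mu/4$ and $(z''-z')/\delta=\mu/(3\varepsilon)$. By (12), $\chi^2\ge\varepsilon$ for $z\le z''$. Lemma 3.9 now gives the claim.

(ii) Put $w=(3\sqrt\varepsilon)^{1/3}$, $z'=1-2w$ and $z''=1-w$. Then $\delta=4\sqrt\varepsilon$ and $(z''-z')/\delta\ge\varepsilon^{-1/3}/4$. By (12), $\chi^2\ge\varepsilon$ for $z\le z''$. If $\delta\le\kappa_0q$, apply Lemma 3.9. Otherwise $q\varepsilon^{-1/3}$ is bounded and the estimate is trivial.

Now let $\lambda_k=o(\log k)$. For $K=\lceil\varepsilon^{-L}\rceil$ we have $e^{-C\lambda_K}=\varepsilon^{o(1)}$, so the probability tends to zero.

For the last claim, apply Lemma 3.3 to the events $E_j$ of the previous proof on $[N,2N)$, where their probabilities are at least $N^{-o(1)}$. By the Borel–Cantelli lemma, (13) occurs infinitely often almost surely. At those iterations $\chi_k\ge|u_k|\ge\alpha_*/2$. ∎

The rectangle $\Omega$ in part (i) grows as $\varepsilon\to0$, while $M$ stays fixed. Part (ii), with $\lambda_k\equiv1$ and the rule of Lemma 3.8, gives one fixed problem on which the assumptions of [15] hold and $\mathbf E[T_\varepsilon]\ge\exp(\kappa\varepsilon^{-1/3})$ for all small $\varepsilon$.

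**Corollary 3.11.** *Let $H_k=I$ and $\lambda_k=(\log(k+e))^r$ with $0\le r\le1$. Consider problems with bounded noise in a fixed dimension $n\ge2$. For every reliable rule with this overhead, the worst-case value of $\log\mathbf E[T_\varepsilon]$ is at least of order*
$$1/\varepsilon\quad(r=0),\qquad\qquad(\log(1/\varepsilon))^{1/r}\quad(0<r\le1)$$
*as $\varepsilon\to0$. The rule of Lemma 3.8 attains these orders. For $r=1$ it gives $\mathbf E[\bar T_\varepsilon]=O(1/\varepsilon)$.*

*Proof.* For the lower bounds, use Theorem 3.10(i). If $r=0$, take $\log K$ to be a small multiple of $1/\varepsilon$. If $r>0$, take the largest $K$ with $C\lambda_K\le\frac12\log(1/\varepsilon)$. In both cases $\Pr(T_\varepsilon\le K)\to0$.

For the upper bounds, we may continue the run with exact estimates once a KKT point is reached, as this does not change $\bar T_\varepsilon$. Apply (6) with $K=0$ if $r=0$, and with the smallest $K$ such that $\lambda_K\ge\log(1/\varepsilon)$ if $r>0$. ∎

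### 3.6 Unbounded penalty parameter

So far the penalty parameter has been bounded. The argument for this in [15] takes $1-a_j$ as a bound on the probability of one more large gradient. But $1-a_j$ bounds that probability in a single iteration, and the same $a_j$ stays in use until the next large gradient arrives. The next example shows that the resulting growth of $\rho_k$ can stop the method, through the Maratos effect.

**Theorem 3.12.** *Let $\gamma=2$ and $H_k=I$, and let $\alpha_0$ be sufficiently small. There are a smooth problem in $\mathbb R^2$ with one equality constraint and a starting point with the following property. For every forcing sequence, there are estimates satisfying Assumptions 2.1 and 3.1, with exact function values, such that with positive probability:*

- *$\rho_k\to\infty$;*
- *$x_k$ converges to a feasible point that is not a KKT point;*
- *$\lim_k\chi_k>0$.*

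*The same holds with Assumption 3.2 in place of Assumption 3.1, whenever $\sum_k\pi_k=\infty$.*

*Proof.* Let $w:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
$$h(u,z)=z-\frac{u^2}2,\qquad f(u,z)=\frac{u^2}2h(u,z)-\int_0^u(1+s^2)w(s)\,ds.$$
We use gradient estimates $g=\nabla f-R\nabla h$ with $R\ge0$.

Suppose that $0\le u\le3$ and $|h|\le1/2$. Then $p=(0,-h)$ is admissible in Step 1, so $y_k=0$. For every $R$, the vector $d=(w(u),uw(u)-h)$ satisfies $\nabla h^Td=-h$, and $g+d$ is orthogonal to the tangent vector $(1,u)$. Since $\|d\|_\infty<\beta_l$, it solves (3). Moreover,
$$h(x+\alpha d)=(1-\alpha)h(x)-\alpha^2w(u)^2/2. \tag{14}$$
So trial points never leave this region. As $\nabla h\ne0$, Assumption 2.1 holds on its convex hull.

*A stalling orbit.* Assume $\alpha_0\le1/18$, and define
$$\tau_i=2^{-i}\alpha_0,\qquad \bar h_i=\sum_{j\ge i}\frac{\tau_j^2}2\prod_{l=i}^j(1-\tau_l)^{-1}.$$
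Since $\prod_{l\ge i}(1-\tau_l)\ge1-2\tau_i\ge8/9$, we have $0<\bar h_i\le\frac34\tau_i^2$. Also $\bar h_{i+1}=(1-\tau_i)\bar h_i-\tau_i^2/2$.

Let $x^{(i)}$ be the point with $u=2(\alpha_0-\tau_i)$ and $h=\bar h_i$, and start at $x^{(0)}$. By (14), the step size $\tau_i$ leads from $x^{(i)}$ to $x^{(i+1)}$.

This step is accepted for all $R\ge0$ and all penalty parameters. Indeed, $\bar h_i-\bar h_{i+1}\ge\tau_i\bar h_i$, and $-g^Td=-\nabla f^Td-R\bar h_i\le-\nabla f^Td$. At the origin $-\nabla f^Td=1$. So for small $\alpha_0$, the decrease in $f$ is at least $\theta\tau_i(-\nabla f^Td)$, and (4) follows.

Now take $\alpha\in\{2\tau_i,4\tau_i\}$ at $x^{(i)}$, with $i\ge1$. By (14), the new value of $h$ is at most $-\frac54\tau_i^2$. Thus $\phi$ increases by at least $\tau_i^2/2$, while $f$ changes by at most $C\tau_i$. These steps are rejected once $\rho>2C/\tau_i$.

Consequently, there is a deterministic sequence $r_k\uparrow\infty$ with the following property. If $\rho_{k+1}\ge r_k$ for all $k$, the method repeats the pattern of one success and two failures, and visits $x^{(0)},x^{(1)},\dots$ in order. The limit $(2\alpha_0,2\alpha_0^2)$ is feasible. There $\nabla f^T(1,u)=-(1+u^2)\ne0$, so it is not a KKT point and $\lim_k\chi_k>0$.

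*The estimates.* While the run follows this orbit, return an *outlier* with $R>0$ with probability $1-p_k^g$. Return the exact gradient in all other cases. On the orbit,
$$\rho_{k+1}\ge Q_k/h_k=R+(\nabla f_k^Td_k+\tfrac12\|d_k\|^2)/h_k,$$
so an outlier can make $\rho_{k+1}$ as large as we wish.

Choose integers $W_j$ with $a_j^{W_j}\le2^{-j-1}$. If the $j$th outlier occurs at time $k$, take $R$ so large that $\|g_k\|>\max\{\zeta_k,M\}$ and $\rho_{k+1}\ge r_{k+W_j}$.

Suppose that iteration $0$ produces an outlier. From then on exactly the outliers exceed the threshold, so $p^g=a_j$ after the $j$th of them. With conditional probability at least $1-\sum_{j\ge1}2^{-j-1}=1/2$, outlier $j+1$ arrives within $W_j$ iterations of outlier $j$, for every $j$. On this event $\rho_{k+1}\ge r_k$ for all $k$. Its probability is at least $(1-p_0^g)/2$.

Under Assumption 3.2, produce outliers with probability $\pi_k$ instead. If the $j$th occurs at time $k$, choose $W_j$ such that $\prod_{i=k+1}^{k+W_j}(1-\pi_i)\le2^{-j-1}$. This is possible because $\sum_i\pi_i=\infty$. The rest of the argument is unchanged. ∎

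## 4 Conclusions

We determined the worst-case behavior of the robust stochastic SQP method when the accuracy of its estimates is tied to the step computed from them. With bounded gradient estimates of fixed reliability, the complexity is $\exp(\Theta(1/\varepsilon))$. Among failure probabilities of order $k^{-s}$, the bound $O(1/\varepsilon)$ holds exactly for $s\ge1$, and almost sure convergence of the residual is guaranteed exactly for $s>1$. For averaging rules with identity Hessian approximations and bounded noise, an overhead of order $\log k$ restores $O(1/\varepsilon)$, while an overhead $o(\log k)$ gives no polynomial bound.

Theorem 3.10 does not cover rules that carry an accuracy level from one iteration to the next, such as that of [13], since their overhead need not be bounded by a slowly growing sequence. It shows that such memory cannot simply be dropped. We leave open whether the lower bound for all sampling rules extends to matrices $H_k$ chosen adaptively by the user.
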